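\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\slk}{\mathrm{slack}}

\begin{document}

\title{The Exact Nucleolus of Path Cooperative Games in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
In a path cooperative game the players are the edges or the vertices of a
network, and a coalition wins if it connects the source to the sink. Fang, Li,
Shan and Sun proved that the nucleolus of these games is polynomially
computable. We show that, given an integral maximum flow, it can be computed
exactly and deterministically with $\Ot(m+n^2)$ \emph{bit} operations on a
directed or undirected network with $n$ vertices and $m$ edges. We assume that
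no player wins alone, and in edge games the payoffs are returned as differences
of vertex potentials. On directed networks the bound is optimal up to logarithmic
factors: written as fractions, the payoffs and the potentials may need
$\Omega(n^2)$ bits even when $m=O(n)$.
\end{abstract}

\section{Introduction}

Agents who complete a task together have to agree on a division of the reward.
The nucleolus \cite{Schmeidler} selects one division by treating the least
satisfied coalition as well as possible, then the next one, and so on. Since this
definition involves all coalitions, its usefulness in a large game depends on how
fast it can be evaluated.

We study this question for \emph{path cooperative games} (PC-games). Their players
are the edges (EPC-games) or the inner vertices (VPC-games) of a network with $n$
vertices and $m$ edges, and the task is to provide a path from the source to the
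sink. Aziz and S{\o}rensen \cite{AS} computed the nucleolus of EPC-games on
undirected series-parallel graphs. Fang, Li, Shan and Sun \cite{FLSS} obtained a
polynomial algorithm for both kinds of games on arbitrary networks.

Their algorithm is a reduction to the flow games of Kalai and Zemel \cite{KZ}. For
unit-capacity flow games with nonempty core, the nucleolus was computed by Potters
\emph{et al.} \cite{PRB} and, in the absence of public arcs, by Deng \emph{et al.}
\cite{DFS} and Kern and Paulusma \cite{KP}. Later work has widened the class of
tractable games. Ba\"{\i}ou and Barahona \cite{BB} gave a combinatorial algorithm
for path games with costs, and Lu, Xiao and Fang \cite{LXF} recently settled
unit-capacity flow games with public arcs and empty core.

These results leave open how much time is really needed. The nucleolus of a
PC-game comes from a lexicographic balancing problem on a graph. For two close
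relatives of this problem, minimum balancing \cite{YTO} and lexicographic Lipschitz
extension \cite{KRSS}, the standard exact algorithms fix one cycle or path at a
time and take $O(nm+n^2\log n)$ arithmetic operations (in expectation, for the
latter). In our games the numbers can have $\Theta(n)$ bits, so an algorithm of
that speed would give a bound of $\Ot(n^2m)$ bit operations. We know of no better
published bound for PC-games.

Our main result is that, if no player wins alone, the exact nucleolus of a
PC-game can be found with one maximum flow computation and $\Ot(m+n^2)$ further
bit operations (Theorems \ref{thm:main} and \ref{thm:undirected}). For a VPC-game
the algorithm lists the payoffs. For an EPC-game it returns $n$ rational
potentials, from which each payoff is obtained by a subtraction and a division.
On directed networks both outputs can have $\Omega(n^2)$ bits, so the bound is
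tight up to logarithmic factors (Theorem \ref{thm:lower}).

The algorithm computes the answer one binary digit at a time. There are $O(n)$
digits, so on average it may spend only $\Ot(n)$ time on each, which is too little
to read a dense network. The key fact is that if fewer than $k$ nodes are about to
deviate from a common arithmetic progression, then $O(k)$ arcs per node determine
the next digit. The work can then be charged to pairs of nodes that are separated
for good. Several ingredients are borrowed. The description of the nucleolus by
potentials goes back to \cite{PRB,DFS,KP}, and our midpoint equations are directed
relatives of those in \cite{LLPSU,KRSS}. Updating arcs at rates that depend on
degrees or topological distances is an idea from dynamic graph algorithms
\cite{BFGT,BC,BGW}. Our sparsification resembles the high-degree rule for vertex
cover \cite{BG}.

Section 2 contains the definitions. Section 3 describes the least-core and derives
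the midpoint equations. Section 4 solves such equations approximately. Section 5
gives the exact algorithm, the lower bound and the extension to undirected
networks.

\section{Preliminaries}

A \emph{simple game} $\Gamma=(N,\gamma)$ has a monotone characteristic function
$\gamma:2^N\to\{0,1\}$ with $\gamma(\emptyset)=0$ and $\gamma(N)=1$. A coalition $S$
\emph{wins} if $\gamma(S)=1$. If some player wins alone, there is at most one
imputation. We exclude this trivial case, so the \emph{imputations} are the vectors
$x\ge0$ with $x(N)=1$, where $x(S)=\sum_{i\in S}x_i$. The \emph{excess} of $S$ is
$e(x,S)=x(S)-\gamma(S)$.

\subsubsection{Least-core and nucleolus.}
The \emph{least-core} ${\cal LC}(\Gamma)$ consists of the imputations that maximize
the smallest excess. The \emph{nucleolus} $\eta(\Gamma)$ is the unique imputation
whose excesses, sorted in non-decreasing order, form the lexicographically largest
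vector \cite{Schmeidler}. It lies in the least-core. A \emph{veto player} belongs to
every winning coalition. If veto players exist, the nucleolus divides the unit
equally among them (see \cite[Lemma 1]{FLSS}).

\subsubsection{Path cooperative games.}
Networks are directed until the end of Section 5.

\begin{Definition}
Let $D=(V,E;s,t)$ be a network. The EPC-game on $D$ has player set $E$, and the
VPC-game has player set $V\setminus\{s,t\}$. A coalition wins if it contains all
players on some $(s,t)$-path. We require that the grand coalition wins and that the
empty coalition loses.
\end{Definition}

In a VPC-game we split each inner vertex into an arc owned by that player, and
declare the original arcs \emph{public}. Thus in both games the players are arcs of
a network with at most $2n$ vertices. Players have capacity $1$, public arcs have
infinite capacity, and $f^*$ is the maximum flow value.

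\subsubsection{Model of computation.}
We use a random access machine with words of logarithmic length, and $\Ot$ hides
polylogarithmic factors. Hence all time bounds are also bounds on bit operations.

\section{Least-core of PC-games and the Midpoint Equations}

The results of this section are close to those of \cite{PRB,FLSS}. We prove them in
the form that we need.

Fix an integral maximum flow. Its residual graph contains every public arc, every
arc without flow, and the reverse of every arc with flow. As in \cite{PQ}, we order
the strong components of the residual graph: $X\preceq Y$ if $Y$ reaches $X$. Call an
arc \emph{critical} if it carries flow and its ends lie in different components.
Critical arcs are players. If $f^*=1$, they are exactly the arcs that form minimum
cuts, that is, the veto players, and the nucleolus is known. So let $f^*\ge2$.

Cancelling a flow cycle changes neither reachability in the residual graph nor the
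critical arcs. In the proofs we may therefore take the flow to be a sum of paths
$P_1,\dots,P_{f^*}$, no two of which share a player. Let $\cal X$ be the set of
components that contain an end of a critical arc. These are the components met by
the paths. Each $P_i$ climbs a chain of $\cal X$, from the least element
$X_s\ni s$ to the greatest element $X_t\ni t$.

Let $\cal O$ be the set of order-preserving maps $p:{\cal X}\to[0,1]$ with $p(X_s)=0$
and $p(X_t)=1$. For $p\in\cal O$, put $z^p(e)=p(Y)-p(X)$ if $e$ is a critical arc from
$X$ to $Y$, and $z^p(e)=0$ for all other players. Then $z^p/f^*$ is an imputation.
Define
\[
\varphi_S(p)=f^*\cdot e(z^p/f^*,S)+f^*-1 .
\]
This equals $z^p(S)-1$ if $S$ wins and $z^p(S)+f^*-1$ otherwise.

\begin{Lemma}\label{lem:excess}
Each function $\varphi_S$ is a nonnegative constant plus a sum of terms $p(Y)-p(X)$
with $X\prec Y$. If $Y$ covers $X$ in $\cal X$, then some $\varphi_S$ equals
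$p(Y)-p(X)$ identically.
\end{Lemma}

\begin{proof}
The first claim is clear for losing coalitions. Let $S$ enable a path whose critical
arcs go, in order, from $X_j$ to $Y_j$, for $j=1,\dots,r$. Put $Y_0=X_s$ and
$X_{r+1}=X_t$. Every other arc of the path is residual or lies within a component, so
$X_{j+1}\preceq Y_j$. The $z^p$-length of the path is
$1+\sum_{j=0}^r(p(Y_j)-p(X_{j+1}))$, and each further critical arc of $S$ adds one
term.

Now let $Y$ cover $X$. If a critical arc goes from $X$ to $Y$, add it to the players
of a path $P_i$ that avoids it. Otherwise no $P_i$ meets both $X$ and $Y$. Let $W$ be
the set of vertices of all the $P_i$, and let $Q$ be a shortest residual path from
$W\cap Y$ to $W\cap X$. As $Y$ covers $X$, no inner vertex of $Q$ lies in $W$. A
reversed flow arc has both ends in $W$, so it could occur in $Q$ only as the reverse
of a critical arc from $X$ to $Y$. Hence $Q$ is a path of non-critical arcs of the
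network, from some $u\in P_i$ to some $v\in P_j$, with $i\ne j$. The players on
$P_i[s,u]$, $Q$ and $P_j[v,t]$ win, and their total $z^p$-value is
$p(Y)+1-p(X)$. \qed
\end{proof}

\begin{Proposition}\label{prop:mid}
Let $f^*\ge2$. Then ${\cal LC}(\Gamma)=\{z^p/f^*:p\in{\cal O}\}$. Moreover
$\eta(\Gamma)=z^p/f^*$ for a map $p\in\cal O$ that satisfies
\begin{equation}\label{eq:mid}
p(X)=\frac12\Big(\max_{Y\prec X}p(Y)+\min_{Y\succ X}p(Y)\Big)
\qquad\mbox{for all }X\in{\cal X}\setminus\{X_s,X_t\}.
\end{equation}
The values of this map are rationals with denominators at most $6^{|{\cal X}|/2}$.
\end{Proposition}

\begin{proof}
Every imputation gives at most $1/f^*$ to some $P_i$. By Lemma \ref{lem:excess}, each
$z^p/f^*$ gives at least $1/f^*$ to every winning coalition, so it is in the
least-core. Conversely, let $z/f^*$ be in the least-core. Then every $(s,t)$-path has
$z$-length at least $1$. So each $P_i$ is a shortest path of length $1$, and $z$
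vanishes off these paths. The $z$-distance from $s$ therefore does not increase along
residual arcs. It induces a map $p\in\cal O$ with $z=z^p$.

Let $p$ correspond to the nucleolus. Put $d^-=p(X)-\max_{Y\prec X}p(Y)$ and
$d^+=\min_{Y\succ X}p(Y)-p(X)$. Suppose that $d^-<d^+$, and increase $p(X)$ slightly.
By Lemma \ref{lem:excess}, every $\varphi_S$ that decreases had value at least $d^+$.
The maximum in $d^-$ is attained at an element covered by $X$, so some $\varphi_S$ of
value $d^-$ increases. This improves the excess vector, a contradiction. The case
$d^->d^+$ is symmetric.

Finally, fix a maximizer and a minimizer in each equation (\ref{eq:mid}). The
resulting linear system is nonsingular, because a positive maximum of a homogeneous
solution would propagate down to $X_s$. Its rows have norm at most $\sqrt6$, and
Hadamard's inequality gives the bound. \qed
\end{proof}

We have no time to compute the order on $\cal X$, since this requires a transitive
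closure. We therefore keep the other components as nodes that only pass values on.

\begin{Definition}
A \emph{midpoint system} $I$ consists of an acyclic digraph without parallel arcs and,
for each node $x$, a type $\sigma(x)\in\{0,1\}$, a real \emph{floor} $a(x)$ and a real
\emph{ceiling} $b(x)$. Floors and ceilings are its \emph{data}. Nodes of type $1$ are
\emph{principal}, and the others are \emph{relays}. For functions $p^-,p^+$ on the
nodes let
\[
L(x)=\max\{a(x),\,p^-(u):u\to x\},\qquad U(x)=\min\{b(x),\,p^+(v):x\to v\}.
\]
The pair is a \emph{solution} if $p^-=p^+=(L+U)/2$ at principal nodes, and $p^-=L$,
$p^+=U$ at relays.
\end{Definition}

The \emph{system of the game} is the condensation of the residual graph, with all
arcs reversed and with $X_s$ and $X_t$ deleted. Its principal nodes are those in
$\cal X$, all floors are $0$, and all ceilings are $1$. An order-preserving map
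attains the extrema in (\ref{eq:mid}) on covering pairs. So every $p\in\cal O$ that
satisfies (\ref{eq:mid}) extends to a solution of this system.

\section{Approximate Solutions of Midpoint Systems}

In this section $\nu$ is the number of nodes of the system at hand, and $n\ge2$ is an
upper bound on $\nu$. A quantity is \emph{small} if its absolute value is at most
$n^c$ for an absolute constant $c$. It is essential that $c$ \emph{does not depend on
the magnitude of the data}, which will later be scaled far above all small
quantities. The data will have absolute value at most $M$, and $\Ot$ hides powers of
$\log(nM)$.

\subsubsection{Basic properties.}
By Brouwer's theorem every system has a solution whose values lie between its least
and its largest datum. For a solution, put $\tau=(U-L)/(1+\sigma)$. Then
\begin{equation}\label{eq:tau}
p^-=L+\sigma\tau=U-\tau,\qquad p^+=U-\sigma\tau=L+\tau .
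\end{equation}
The \emph{gap} of an arc is $g(u,v)=p^+(v)-p^-(u)$. By (\ref{eq:tau}) it is at least
$\max\{\tau(u),\tau(v)\}$. A neighbour $y$ is \emph{binding} for $x$ if it attains the
extremum in $L(x)$ or $U(x)$. In that case the arc between them has gap $\tau(x)$, and
so $\tau(y)\le\tau(x)$.

\begin{Lemma}\label{lem:stab}
Let $p^\pm$ satisfy each equation of a system within $\varepsilon$, with $p^-=p^+$ at
principal nodes. Let $q^\pm$ solve the same system after each datum has been changed
by at most $\rho$. Then $|p^\pm-q^\pm|\le\rho+5\nu^3\varepsilon$. In particular, the
solution is unique.
\end{Lemma}

\begin{proof}
Recompute $p^\pm$ at the relays so that their equations hold exactly. This changes the
values by at most $\nu\varepsilon$. Regard floors and ceilings as the values of
additional pendant nodes. A \emph{link} is a directed path whose two distinct ends are
principal or pendant and whose inner nodes are relays. Its $p$-length is the value of
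$p$ at its last node minus that at its first. At a principal node, the shortest
incoming and the shortest outgoing link differ by at most $2(\nu+1)\varepsilon$ in
length. This holds for both $p$ and $q$.

Put $\zeta=2\nu(\nu+1)\varepsilon$, and suppose that $p-q>\rho+\nu\zeta$ at some
principal node. Then there is a nonempty set $W$ of principal nodes on which $p-q$
exceeds, by more than $\zeta$, its value at every other principal or pendant node.
Let $\ell$ be the least among the $p$-lengths of links leaving $W$ and the
$q$-lengths of links entering $W$.

Suppose a leaving link attains $\ell$. From its first node, follow $p$-shortest
incoming links backwards until we are outside $W$. The last link used enters $W$ and
has $p$-length at most $\ell+\zeta$. So its $q$-length is less than $\ell$, a
contradiction. If an entering link attains $\ell$, follow $q$-shortest outgoing links
instead. Thus $p-q\le\rho+\nu\zeta$, and by symmetry $q-p\le\rho+\nu\zeta$. The
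recomputed relay values are maxima or minima of principal and pendant values, so they
obey the same bound. \qed
\end{proof}

To \emph{remove} a node $x$ with values $(y^-,y^+)$ means to delete it, to replace
$a(v)$ by $\max\{a(v),y^-\}$ for its successors $v$, and to replace $b(u)$ by
$\min\{b(u),y^+\}$ for its predecessors $u$. If the true values $p^\pm(x)$ are used,
the rest of the solution is unchanged. By Lemma \ref{lem:stab}, an error of $\rho$ in
the values changes it by at most $\rho$. So the errors of successive removals only
add up.

For a directed path $P=x_1\dots x_r$, $r\ge1$, let $\sigma(P)=\sum_j\sigma(x_j)$ and
\[
\slk_\lambda(P)=b(x_r)-a(x_1)-(1+\sigma(P))\lambda .
\]
A system is \emph{$\lambda$-feasible} if no path has negative slack. Define recursively
\begin{align*}
L_\lambda(x)&=\max\{a(x),\,L_\lambda(u)+\sigma(u)\lambda:u\to x\},\\
U_\lambda(x)&=\min\{b(x),\,U_\lambda(v)-\sigma(v)\lambda:x\to v\}.
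\end{align*}
Then $\omega_\lambda(x)=U_\lambda(x)-L_\lambda(x)-(1+\sigma(x))\lambda$ is the least
slack of a path through $x$. All these numbers can be computed in linear time.

\begin{Lemma}\label{lem:feas}
In a $\lambda$-feasible system the following hold.
\begin{enumerate}
\item $0\le\omega_\lambda(x)\le(\nu+1)(\tau(x)-\lambda)$.
\item If $\alpha\le L_\lambda(x)$ and $\beta\ge U_\lambda(x)$, then
$\alpha+\sigma(x)\lambda$ and $\beta-\sigma(x)\lambda$ approximate $p^-(x)$ and $p^+(x)$
within $\beta-\alpha-(1+\sigma(x))\lambda$.
\item Every arc of a path $P$ has gap at most $\lambda+\slk_\lambda(P)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
From $x$, follow binding predecessors until $L$ equals a floor, and binding successors
until $U$ equals a ceiling. On the resulting path $P$ we have $\tau\le\tau(x)$, and
\[
b(x_r)-a(x_1)=\tau(x)+\sum_{y\in P}\sigma(y)\tau(y)\le(1+\sigma(P))\tau(x).
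\]
This gives 1, and in particular $\tau\ge\lambda$. By induction, $L\ge L_\lambda$ and
$U\le U_\lambda$. Now (\ref{eq:tau}) gives
$\alpha+\sigma\lambda\le p^-\le\beta-\lambda$ and
$\alpha+\lambda\le p^+\le\beta-\sigma\lambda$ at $x$, which is 2. For 3, use
$p^-(x_j)\ge a(x_1)+\lambda\sigma(x_1\dots x_j)$ and
$p^+(x_{j+1})\le b(x_r)-\lambda\sigma(x_{j+1}\dots x_r)$. \qed
\end{proof}

\subsubsection{A lazy sweep.}
Fix a topological order. Each node stores a list of its outgoing arcs and a list of
its incoming arcs, both sorted by distance in this order, nearest neighbour first. The
\emph{weight} $w(e)\ge1$ of an arc is the smaller of its positions in its two lists,
and $w(P)$ is the total weight of the arcs of $P$. Then
\begin{equation}\label{eq:w}
\sum_e 1/w(e)\le2\nu(1+\ln\nu),\qquad w(P)<\nu\ \mbox{ for every path }P .
\end{equation}
Let $I_k$ be the system that keeps only the arcs of $I$ of weight at most $k$, with
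these weights. It has at most $2\nu k$ arcs and can be read off the lists in
$O(\nu k)$ time.

\begin{Lemma}\label{lem:sweep}
Let $I$ have integer data, and let $1\le k\le\nu$. In $\Ot(\nu k)$ time we can remove
nodes from $I_k$, using integer values with small errors, and find an integer $t$ such
that the remaining system is $t$-feasible and either is empty or has a path $P$ with
$w(P)>2k$ and $\slk_t(P)\le\nu$.
\end{Lemma}

\begin{proof}
An integer clock $\lambda$ runs from $-2M$ to $2M$. Each node has labels $\alpha(x)$ and
$\beta(x)$, initially $a(x)$ and $b(x)$. Its \emph{width} is
$\omega(x)=\beta(x)-\alpha(x)-(1+\sigma(x))\lambda$. Let $T_0=\delta=8\nu$ and
$T_{i+1}=T_i+\lfloor T_i/(8k)\rfloor$. The \emph{index} of $x$ is the least $i\ge0$ with
$\omega(x)\le T_i$. At each clock value we apply the following rules until neither
applies.
\begin{itemize}
\item If $x$ has index $0$, remove it with values $y^-=\alpha(x)+\sigma(x)\lambda$ and
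$y^+=\beta(x)-\sigma(x)\lambda$. Raise $\alpha$ and lower $\beta$ at its neighbours just
enough to restore $\alpha\ge a$ and $\beta\le b$.
\item If $x$ has never reported along an incident arc $e$, or its index has dropped by
at least $w(e)$ since it last did, it \emph{reports} along $e$. For $e=(x,v)$, this sets
$\alpha(v):=\max\{\alpha(v),\alpha(x)+\sigma(x)\lambda\}$. For $e=(u,x)$, it sets
$\beta(u):=\min\{\beta(u),\beta(x)-\sigma(x)\lambda\}$.
\end{itemize}
Widths never increase, and every node is removed by time $2M$. Initial indices are
$\Ot(k)$, so an arc $e$ carries $\Ot(k/w(e))$ reports. We keep pending reports in heaps
and skip clock values at which no index drops. By (\ref{eq:w}) the sweep takes
$\Ot(\nu k)$ time.

At every moment, either $\alpha(x)=a(x)$, or $\alpha(x)\le\alpha(u)+\sigma(u)\lambda$ for
a predecessor $u$ that is still present. The analogous statement holds for $\beta$.
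Hence, in the current system,
\begin{equation}\label{eq:labels}
a\le\alpha\le L_\lambda,\qquad U_\lambda\le\beta\le b .
\end{equation}

\emph{Claim 1. When neither rule applies, every path $P$ with $w(P)\le2k$ has
$\slk_\lambda(P)>\delta/2$.}

Let $x$ have index $i\ge1$. At its last report along $e$, its width was at most
\[
T_{i+w(e)-1}\le\Big(1+\frac1{8k}\Big)^{w(e)}T_{i-1}
\le\Big(1+\frac{w(e)}{4k}\Big)\omega(x).
\]
Since then the reported quantity has changed by at most the decrease in width, which
is at most $\omega(x)w(e)/(4k)$. Let $y$ be a node of $P$ of largest width. Summing the
errors of the reports along $P$ towards $y$, from both ends, gives
$\omega(y)\le\slk_\lambda(P)+\omega(y)w(P)/(4k)$. As $\omega(y)>\delta$, the claim
follows.

Call $t$ \emph{good} if, at the end of clock value $t$, the current system is
$t$-feasible and every node removed so far had nonnegative width at its removal.

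\emph{Claim 2. If $t$ is good, all values used up to time $t$ have small errors.}

We show, going backwards through the sweep, that at every moment each path of the
current system satisfies $\slk_\lambda(P)\ge-\delta|P|$, where $|P|$ counts nodes. This
holds at the end of time $t$, and turning the clock back increases slacks. Consider the
moment just before the removal of $x$. A path avoiding $x$ has at least the slack that
it has afterwards. For $P=P_1xP_2$ with first node $x_1$ and last node $x_r$, put
\[
s_1=y^+-a(x_1)-(1+\sigma(P_1))\lambda,\qquad
s_2=b(x_r)-y^--(1+\sigma(P_2))\lambda .
\]
If $P_i$ is empty, then $s_i\ge\omega(x)\ge0$. Otherwise $s_i$ is at least the slack of
$P_i$ after the removal. Hence
$\slk_\lambda(P)=s_1+s_2-\omega(x)\ge-\delta|P|$, as required.

So just before each removal the system is $(\lambda-\delta\nu)$-feasible. By
(\ref{eq:labels}), Lemma \ref{lem:feas}(2) applies at time $\lambda-\delta\nu$ to
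$\alpha(x)-\delta\nu^2$ and $\beta(x)+\delta\nu^2$. Thus each removal introduces an
error of $O(\nu^3)$, which proves the claim.

If the system is $\lambda$-feasible at the start of clock value $\lambda$, it stays so
during that clock value. Indeed, by (\ref{eq:labels}) a removal neither raises
$L_\lambda$ nor lowers $U_\lambda$. Meanwhile all widths are nonnegative, again by
(\ref{eq:labels}). In particular $-2M$ is good. If $2M$ is good, take $t=2M$. Otherwise
we bisect, keeping a good lower end and a bad upper end, and find a good $t$ such that
$t+1$ is not good. Each test costs one sweep and one feasibility check. By the
observation just made, the system left at time $t$ has a path with
$\slk_{t+1}(P)<0$. Then $\slk_t(P)\le\nu$, and Claim 1 gives $w(P)>2k$. \qed
\end{proof}

For $k=\nu$, (\ref{eq:w}) shows that $I_k=I$ and that all nodes are removed. After
rounding its data, any system can thus be solved with small error in $\Ot(\nu^2)$
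time. We call this a \emph{full sweep}.

\subsubsection{Flat systems.}
A system is \emph{graded} if it comes with integer \emph{levels} $h(x)$, $|h(x)|\le n$,
such that $h(v)=h(u)+\sigma(u)$ for every arc $(u,v)$. A \emph{line} is a pair of reals
$(\theta,\mu)$. To \emph{subtract} it from a graded system, decrease $a$ by
$\theta+\mu h$ and $b$ by $\theta+\mu(h+\sigma+1)$. Substitution in the equations shows
that $L$ and $U$ decrease by these same amounts, $p^-$ by $\theta+\mu(h+\sigma)$, and
$p^+$ by $\theta+\mu(h+1)$. So $\tau$ and all gaps decrease by $\mu$.

A node is \emph{within $\varepsilon$} of the line if
$|L(x)-\theta-\mu h(x)|\le\varepsilon$ and $|\tau(x)-\mu|\le\varepsilon$. The system is
\emph{$(\varepsilon,k)$-flat} if, for some line, fewer than $k$ nodes fail to be within
$\varepsilon$ of it.

\begin{Lemma}\label{lem:flat}
Let $I$ be graded, and let $J\in\{I,I_k\}$ be $(\varepsilon,k)$-flat with respect to the
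line $(\theta,\mu)$.
\begin{enumerate}
\item The values $p^\pm,L,\tau$ of $I$ and of $I_k$ differ by $O(\nu^3\varepsilon)$.
\item If $J=I$, every path with $w(P)>2k$ has an arc of gap at least
$\mu-6\varepsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Subtract the line, so that $\theta=\mu=0$, and consider the solution of $J$. Let $F$ be
the set of nodes within $\varepsilon$ of the line. On $F$ the values $L,U,p^\pm$ lie in
$[-3\varepsilon,3\varepsilon]$. Call $x$ \emph{high} if $p^-(x)>3\varepsilon$, and
\emph{low} if $p^+(x)<-3\varepsilon$.

In $J$, a high node has no successor in $F$, so it has fewer than $k$ successors. Since
$J$ contains the first $k$ entries of every list of $I$, all arcs of $I$ leaving a high
node belong to $I_k$, and none of them ends in $F$. Symmetrically, all arcs of $I$
entering a low node belong to $I_k$, and none of them starts in $F$.

Let $(u,v)$ be an arc of $I$ that is not in $I_k$. Then $p^-(u)\le3\varepsilon$. Also $v$
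has at least $k$ predecessors in $I_k$, and one of them lies in $F$. So the presence of
such arcs changes the maximum defining $L(v)$ by at most $6\varepsilon$. The same holds
for the minima. Hence the solution of $J$ satisfies the equations of the other system
within $6\varepsilon$, and Lemma \ref{lem:stab} gives 1.

For 2, suppose that all gaps on $P$ are less than $-6\varepsilon$. Then each arc $(u,v)$
of $P$ has a high tail or a low head. If $u$ is high, $w(u,v)$ is at most the number of
nodes outside $F$ in the interval $(u,v]$ of the topological order. These intervals are
disjoint along $P$, so such arcs have total weight less than $k$. The intervals $[u,v)$
give the same bound for arcs with low heads. Thus $w(P)<2k$. \qed
\end{proof}

\begin{Proposition}\label{prop:approx}
There is an absolute integer constant $c$ for which the following holds, with
$\Delta=n^c$. Given the sorted lists and the integer parts of the data of a system $I$,
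one can compute integers $\tilde L(x),\tilde\tau(x)$ within $\Delta$ of $L(x),\tau(x)$
in $\Ot(\nu^2)$ time. If $I$ is graded and $(1,k^*)$-flat, the time is $\Ot(\nu k^*)$.
Neither $k^*$ nor the line has to be known.
\end{Proposition}

\begin{proof}
Rounding the data changes $p^\pm$ by at most $1$. Approximations of $p^\pm$ give
approximations of $L$ and $\tau=p^+-L$ in one pass over the arcs. So a full sweep proves
the first claim. For graded $I$, try $k=1,2,4,\dots$ as follows, and resort to a full
sweep as soon as $k>\nu/2$. The small thresholds $\Delta_1$ and $\Delta_2$ are fixed
below.
\begin{enumerate}
\item Apply Lemma \ref{lem:sweep}, obtaining $t$ and a $t$-feasible remainder of $I_k$.
\item Remove simultaneously all nodes with $\omega_t(x)\le\Delta_1$, using the values
$L_t(x)+\sigma(x)t$ and $U_t(x)-\sigma(x)t$.
\item If $k$ or more nodes remain, reject. Otherwise solve the remainder by a full
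sweep, and compute approximations $\tilde L,\tilde\tau$ for all of $I_k$.
\item Let $\tilde\mu$ be a median of $\tilde\tau$, and $\tilde\theta$ a median of
$\tilde L-\tilde\mu h$. Accept if, according to $\tilde L$ and $\tilde\tau$, fewer than
$k$ nodes fail to be within $\Delta_2$ of $(\tilde\theta,\tilde\mu)$. Otherwise reject.
\end{enumerate}
An attempt takes $\Ot(\nu k)$ time. By Lemmas \ref{lem:feas}(2) and \ref{lem:sweep},
Step 3, unless it rejects, yields the solution of $I_k$ with small error. If the
attempt is accepted, $I_k$ is therefore $(\varepsilon,k)$-flat for a small
$\varepsilon$. By Lemma \ref{lem:flat}(1), the output then has small error for $I$ as
well.

It remains to show that an attempt with $k^*\le k\le\nu/2$ is accepted. Let $F$ be a set
of more than $\nu-k$ nodes that are within $1$ of a line $(\theta,\mu)$ in $I$. By
Lemmas \ref{lem:sweep} and \ref{lem:flat}(1), the solution of the remainder after Step 1
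differs from that of $I$ by a small amount. Suppose the remainder is nonempty. By Lemmas
\ref{lem:sweep} and \ref{lem:feas}(3), it has a path of weight greater than $2k$ whose
gaps are at most $t+\nu$. By Lemma \ref{lem:flat}(2), $\mu$ exceeds $t$ by at most a
small amount. Lemma \ref{lem:feas}(1) now gives a small upper bound on $\omega_t(x)$ for
every remaining $x\in F$. Take this bound as $\Delta_1$. Then no node of $F$ survives
Step 2, and Step 3 does not reject.

Finally, $F$ contains a strict majority of the nodes, and $|h|\le n$. So
$\tilde\mu-\mu$ and $\tilde\theta-\theta$ are small, and all nodes of $F$ pass the test
in Step 4 for a suitable small $\Delta_2$. Having fixed $\Delta_1$ and then $\Delta_2$,
we choose $c$ so that $n^c$ bounds the error of the output. \qed
\end{proof}

\section{Nucleolus of PC-games}

We now iterate Proposition \ref{prop:approx}. Let $R$ be the least power of two with
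$R\ge32n^3\Delta$. This is not circular, because $\Delta$ does not depend on the
magnitude of the data.

Given $\tilde L$ and $\tilde\tau$, sort the nodes by $\tilde\tau$ and cut the list
wherever consecutive values differ by more than $2\Delta$. Call the parts
\emph{groups}, and let $\mu$ denote the least value of $\tilde\tau$ in a group. On the
group, $|\tau-\mu|\le2n\Delta$. If $y$ is binding for $x$, then $\tau(y)\le\tau(x)$, so
$y$ lies in the group of $x$ or in an earlier one. By (\ref{eq:tau}), every arc
satisfies $L(v)-L(u)=g(u,v)-\tau(v)+\sigma(u)\tau(u)$. Hence, if an arc $(u,v)$ lies
within a group and one of its ends is binding for the other, then
\begin{equation}\label{eq:bind}
|\tilde L(v)-\tilde L(u)-\sigma(u)\mu|\le8n\Delta .
\end{equation}

In a graded system we divide further. Sort each group by $\tilde L-\mu h$, and cut
wherever consecutive values differ by more than $8n\Delta$. Call the parts
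\emph{classes}, and order them consistently with the groups. The \emph{line of a class}
is the integer pair $(\theta,\mu)$, where $\theta$ is its least value of
$\tilde L-\mu h$. The construction and (\ref{eq:bind}) give two properties.
\begin{enumerate}
\item[(A)] A node binding for $x$ lies in the class of $x$ or in an earlier class.
\item[(B)] After the line of a class is subtracted, $|L|$ and $|U|$ are at most
$13n^2\Delta\le R/2$ on that class.
\end{enumerate}

\medskip\noindent
\textbf{Algorithm} \textsc{Solve}$(I,j)$, for a graded system $I$ with data in $[-R,R]$.
If $j=0$, return $p^\pm=0$. Otherwise compute the classes from Proposition
\ref{prop:approx}, and treat each class $C$ in order as follows.
\begin{enumerate}
\item Form a system on $C$: remove the earlier classes with their computed values, and
delete the later classes.
\item Subtract the line of $C$, move each datum to the nearest point of $[-R/2,R/2]$,
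and double all data.
\item Call \textsc{Solve} on this system with parameter $j-1$. Halve the values
returned and add the line back.
\end{enumerate}

\begin{Lemma}\label{lem:solve}
\textsc{Solve}$(I,j)$ returns the solution of $I$ within $\nu R2^{-j}$.
\end{Lemma}

\begin{proof}
For $j=0$, the solution lies in $[-R,R]$. Let $j>0$, and suppose first that Step 1 used
the true values of the earlier classes. By (A), the solution of $I$ restricted to $C$
would solve the system of Step 1. By (B), the truncation in Step 2 would only raise
floors to values at most $L$ and lower ceilings to values at least $U$, which preserves
the solution. Maxima, minima and truncation do not enlarge errors. So, by Lemma
\ref{lem:stab}, using the computed values changes the solution on $C$ by at most their
error. By induction the recursive call adds at most $|C|R2^{-j}$. Summing over the
classes proves the lemma. \qed
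\end{proof}

\begin{Proposition}\label{prop:digits}
A midpoint system with at most $n$ nodes, all floors $0$ and all ceilings $1$, can be
solved within $n2^{-B}$ deterministically in $\Ot(n^2+nB)$ time.
\end{Proposition}

\begin{proof}
\emph{Grading.} Multiply the data by $R$. The system is then $R/(n+1)$-feasible, so
$\tau\ge R/(n+1)$ by Lemma \ref{lem:feas}(1). Compute the groups in $\Ot(n^2)$ time, and
delete the arcs within groups that violate (\ref{eq:bind}). We have
$\mu\ge R/(n+1)-\Delta>8n^2\Delta$. Summing (\ref{eq:bind}) around an undirected cycle
of a group therefore shows that the signed sum of the integers $\sigma(u)$ over its arcs
$(u,v)$ is zero. So a graph search assigns levels to each group.

Treat the groups in order. Remove the earlier groups with their computed values, delete
the later ones, truncate the data to $[0,R]$, and call \textsc{Solve} with parameter
$B$. No binding neighbour is lost. As in Lemma \ref{lem:solve}, the total error is at
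most $nR2^{-B}$. Finally, divide by $R$.

\emph{Number of operations.} Let $q=\lceil\log_2(4nR)\rceil$, and let $\nu_z$ be the
number of nodes in call $z$. The calls with any fixed parameter partition the nodes. So
those with $j<2q$ cost $\Ot(n^2)$ in total.

Consider a call $z$ with $j\ge2q$. Let $\nu'_z$ be the size of a largest call $y$ that
is $q$ generations below it. In $y$, both $|L|$ and $|\tau|$ are at most $2R$. Passing
from a call to its parent halves the solution, adds a line, and introduces the error of
the earlier classes. By Lemma \ref{lem:solve}, each of these $q$ errors changes $L$ and
$\tau$ by at most $2nR2^{-j}$, measured in the units of $z$. Thus, in the system of $z$,
all nodes of $y$ are within
\[
2R2^{-q}+2qnR2^{-j}\le1
\]
of one line. That system is $(1,\nu_z-\nu'_z+1)$-flat, and its classes are computed in
time
\begin{equation}\label{eq:cost}
\Ot\big(\nu_z+\nu_z(\nu_z-\nu'_z)\big).
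\end{equation}
To find the arcs between different classes, scan the lists of the nodes outside a
largest class. There are at most $\nu_z-\nu'_z$ such nodes. These arcs are unlinked from
the doubly linked lists and are used to update floors and ceilings. The remaining lists
are passed down without being copied. So (\ref{eq:cost}) bounds all operations of $z$
outside its recursive calls.

The first terms of (\ref{eq:cost}) sum to at most $nB$. For the second terms, let $S_j$
be the sum of $\nu_z^2$ over the calls with parameter $j$. The calls $y$ that are $q$
generations below $z$ satisfy $\sum_y\nu_y^2\le\nu_z\nu'_z$. Hence
\[
\sum_z\nu_z(\nu_z-\nu'_z)\le\sum_{j=2q}^{B}(S_j-S_{j-q})\le qn^2 .
\]

\emph{Long numbers.} Proposition \ref{prop:approx} works with integers of $O(\log n)$
bits. The data and the returned values are long dyadic numbers, but we only compare
them, add short integers to them, double them, halve them and take their integer parts.
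We store each as a short integer plus a pointer to a fraction in $[0,1)$. A fraction is
stored as its first binary digit and a pointer to the fraction formed by its other
digits, with $0$ pointing to itself.

All fractions are kept, without repetition, in one balanced search tree with subtree
sizes. Two stored fractions are compared by computing their ranks. Only halving can
create a new fraction, and it does so by putting one digit in front of a stored one. As
in suffix sorting, the new fraction is compared with a stored one by the first digits
and then by the ranks of the rest, so it can be located or inserted in polylogarithmic
time. Thus every operation takes polylogarithmic time. Writing out the final values
takes $\Ot(nB)$ time. \qed
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\Gamma$ be an EPC-game or a VPC-game on a directed network with $n$ vertices and $m$
arcs, in which no player wins alone. Given an integral maximum flow, $\eta(\Gamma)$ can
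be computed exactly and deterministically with $\Ot(m+n^2)$ bit operations, in the
following form.
\begin{enumerate}
\item For a VPC-game, the output lists all payoffs as fractions.
\item For an EPC-game, the output is the set of critical arcs and a fraction $\pi(v)$ of
$O(n)$ bits for each vertex. A critical arc $(u,v)$ receives $(\pi(v)-\pi(u))/f^*$, and
every other arc receives $0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The components, the critical arcs and the system of the game are found in $\Ot(m+n)$
time. If $f^*=1$, then $\cal X$ is a chain and we give it equally spaced potentials.
Otherwise, by Lemma \ref{lem:stab}, the solution of the system at its principal nodes is
the map $p$ of Proposition \ref{prop:mid}. The system has at most $2n$ nodes, and the
denominators of $p$ are at most $6^n$. Proposition \ref{prop:digits} with $B=O(n)$
approximates $p$ with error less than $6^{-2n}/2$. Each value of $p$ is then the last
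convergent with denominator at most $6^n$ of its approximation. It is found in $\Ot(n)$
bit operations by fast continued fraction expansion \cite{Sch}.

For an EPC-game, let $\pi(v)$ be the value of $p$ on the component of $v$, or $0$ if that
component is not in $\cal X$. For a VPC-game, each of the fewer than $n$ payoffs takes
$\Ot(n)$ further bit operations. \qed
\end{proof}

{\it Remark}. With polynomially bounded integer capacities, a maximum flow can be
computed deterministically in $m^{1+o(1)}$ time \cite{det}, and with high probability in
$\Ot(m+n^{3/2})$ time \cite{dense}. Capacity $n$ suffices on public arcs. On networks
without parallel arcs the whole computation therefore takes $n^{2+o(1)}$ deterministic
time, or $\Ot(n^2)$ randomized time.

\medskip
The term $m$ is needed to read the network. The term $n^2$ is needed to write the
answer.

\begin{Theorem}\label{thm:lower}
For infinitely many $n$ there are EPC-games and VPC-games on directed networks with $n$
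vertices and $O(n)$ arcs whose nucleolus, written as fractions in binary, has
$\Omega(n^2)$ bits. The same holds for the potentials in Theorem \ref{thm:main}.
\end{Theorem}

\begin{proof}
Take vertices $c_i$, $|i|\le3r$, with heights $y(c_i)=i$, and join consecutive ones. Put
$v_0=c_0$. For $j=1,\dots,r$, add a vertex $v_j$ joined to $v_{j-1}$ and to
$c_{(-1)^j3j}$, with height the average of their heights. Then
\[
y(v_j)=(-1)^ju_j,\qquad u_j=j+\tfrac13\big(1-(-\tfrac12)^j\big).
\]
The sequence $u_j$ increases, and by the recurrence $u_j$ has denominator exactly $2^j$.
Direct every edge from its higher end to its lower end. Add $s$ and $t$, with heights
$-(3r+1)$ and $3r+1$, and arcs $(s,v)$ and $(v,t)$ for every other vertex $v$.

These last arcs carry a maximum flow, and its residual graph is acyclic. Thus $\cal X$
consists of all single vertices, and $y$ is order-preserving. At $c_i$ the nearest
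comparable heights on both sides are at distance $1$. At $v_j$ they are both at distance
$u_j+u_{j-1}$, because these distances are at least $3/2$ and increase with $j$. So
$p=(y+3r+1)/(6r+2)$ lies in $\cal O$ and satisfies (\ref{eq:mid}). By uniqueness it gives
the nucleolus. Both $p(v_j)$ and the payoff $p(v_j)/f^*$ of $(s,v_j)$ have denominators
divisible by $2^j$, which gives $\Omega(r^2)$ bits.

The same game is the VPC-game on the line digraph, with a new source joined to the arcs
leaving $s$ and a new sink joined from the arcs entering $t$. The inner vertices have
bounded degree, so this digraph also has $\Theta(r)$ vertices and arcs. \qed
\end{proof}

\subsubsection{PC-games on undirected networks.}
The usual transformation of an undirected network adds $2m$ vertices. It does no harm
here, since the quadratic term depends only on the number of residual components.

\begin{Theorem}\label{thm:undirected}
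Theorem \ref{thm:main} also holds on undirected networks, with each critical edge
oriented in the direction of its flow.
\end{Theorem}

\begin{proof}
In a VPC-game, replace every edge by two opposite arcs. In an EPC-game, replace the edge
$e=\{u,v\}$ by a new arc $(e',e'')$ owned by $e$, together with the public arcs $(u,e')$,
$(v,e')$, $(e'',u)$ and $(e'',v)$. Neither step changes the game, and the flow is carried
over in linear time.

In the second case, if $e$ carries no flow, then $u,v,e',e''$ lie in one residual
component. If it carries flow from $u$ to $v$, then $e'$ lies in the component of $u$ and
$e''$ in that of $v$. So there are at most $n$ components, and the proof of Theorem
\ref{thm:main} applies. \qed
\end{proof}

\end{document}
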